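# Adam Prunes Rectifier Neural Networks by Ostwald Ripening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rectifier networks trained by Adam with an $L_2$ penalty lose most of their hidden units, and the number that remains hardly depends on the initial width. Momentum SGD shows no such effect. The original analysis of this phenomenon applies only to units that have already stopped firing. In this paper, we prove that Adam also eliminates units that fire and contribute to the output. We consider a ReLU network of any depth, with any smooth loss and any penalty strength. Training starts near a nondegenerate differentiable minimum at which each feature is shared among arbitrarily many units, and the mini-batches are the only source of noise. For a small constant step size $\alpha$, every unit except the largest one of each feature converges to zero. From the same starting points, momentum SGD keeps every unit forever. Next, we show that Adam follows the gradient flow of an implicit group-lasso-type penalty. Finally, for one wide layer, we reduce this flow to a classical equation of Ostwald ripening. Of $M$ evenly spread copies of a feature, on the order of $\min\{M,1/(\alpha^2t)\}$ remain after $t$ steps, until only one is left.

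## I. Introduction

Neural networks are usually trained with many more units than they need and are reduced afterwards. A standard way to make whole units removable is to add a group-sparse penalty to the objective [1], [2]. Yaguchi et al. [3] and Mehta et al. [4] discovered that this is unnecessary when a ReLU network is trained by Adam [5] with an ordinary $L_2$ penalty. In the MNIST experiment of [3], hidden layers of widths 500, 1000 and 2000 ended with 291, 300 and 288 nonzero units. Momentum SGD (mSGD) removed no unit from the layer of width 1000.

The analysis in [3] assumes that the loss gradient of a unit is zero, and then compares the decay rates of the two optimizers. It leaves open why a useful unit should begin to shrink, which units survive, and why their number forgets the width. The objective cannot answer these questions. A ReLU unit can be divided into any number of smaller copies without changing either the loss or the penalty, so sparse and dense networks are equally good. Regularized training does produce such groups of parallel units [6].

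In this paper, we show that Adam makes the copies compete. A small copy has small gradients and hence a large effective step size, so it loses more to the differences between mini-batches. Large copies then grow at the expense of small ones, as grains do in Ostwald ripening. Near a regular minimum, defined below, we prove three results.

1. At a fixed step size, Adam sends all but one copy of every feature to zero, in all layers at once. Under mSGD, every copy keeps its size forever.
2. The sizes follow an explicit gradient flow, whose potential becomes a weighted group lasso for one wide layer.
3. In the resulting ripening equation, the number of survivors is inversely proportional to time, with constants independent of the width.

The results require no label noise, no interpolation of the data and no weak-penalty limit. They are local, and they assume a small step size and a minimum at which the network is differentiable.

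Section II describes the setting, and Section III states the results. Section IV reviews earlier work, Section V compares the results with reported experiments, and Section VI concludes.

## II. Method under Study

### A. Problem Setting

A network is a directed acyclic graph with a weight $w_e$ on every edge. Hidden units apply ReLU. The inputs, the outputs and an optional constant unit carrying the biases are called *fixed* units. The training set is divided into $n$ mini-batches of equal size. For a smooth loss function and $\lambda>0$, let

$$
\mathcal L_i(w)=(\text{average loss on mini-batch } i)+\frac\lambda2\|w\|_2^2,\qquad \mathcal L=\frac1n\sum_{i=1}^n\mathcal L_i. \tag{1}
$$

Each epoch visits every mini-batch once. The order is either the same in all epochs, or is drawn uniformly and independently for each epoch.

Let $i_t$ be the mini-batch at step $t$, and let $g_t=\nabla\mathcal L_{i_t}(w_{t-1})$. We use Adam in the form given in [3], with $m_0=v_0=0$ and coordinatewise operations:

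$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
w_t&=w_{t-1}-\alpha\,\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)+\epsilon}} .
\end{aligned}\tag{2}
$$

We fix $\beta_1\in[0,1)$ and $\kappa>0$, and set $1-\beta_2=\kappa\alpha$. The default values of Adam correspond to $\kappa=1$. The mSGD update is $w_t=w_{t-1}-\alpha m_t$.

### B. Model Reduction

The reduction rule of [3] deletes each unit whose incoming weight vector has norm below a small threshold $\xi$. To analyze it, we describe a wide network in terms of a smaller one.

Let the *core* be a network with $P$ hidden units and weights $\bar w$. Replace each hidden unit $p$ by a group $K_p$ of $M_p\ge1$ copies. Replace each edge by all edges between the corresponding groups. A fully connected core thus gives a fully connected wide network. Any quantity attached to a core edge is also attached to all edges that replace it.

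Let $\mathcal C$ be the set of size vectors $c\ge0$ with $c_k=1$ on fixed units and $\sum_{k\in K_p}c_k^2=1$ for every $p$. For an edge $e$ joining $j$ and $k$, write $c_e=c_jc_k$. The *split* with sizes $c$ is

$$
w_e(c)=c_e\bar w_e. \tag{3}
$$

Every split has the same outputs and the same penalty as the core. The incoming norm of a copy $k$ is $c_k$ times that of its core unit.

For $c>0$, we say that $w$ is *$\delta$-close to $c$* if $|w_e/c_e-\bar w_e|\le\delta$ for all $e$. Such weights form a full-dimensional neighborhood of the split, so the copies need not be exactly parallel.

## III. Theoretical Analysis

We first define the minima under consideration and then compare the two optimizers. All proofs are in the appendices.

### A. Preliminaries

Let $\gamma_{(i)}$ be the gradient of $\mathcal L_i$ for the core at $\bar w$, and let $\sigma_e^2=\frac1n\sum_i\gamma_{(i),e}^2$.

Add to the core a second copy of a hidden unit $p$, and freeze its on/off gates at those of $p$ on every training sample. The *splitting matrix* $H_p$ is the Hessian of $\mathcal L$ in the incoming and outgoing weights of this copy, evaluated at zero (compare [7], [8]). At a stationary core, the vector of weights incident to $p$ lies in the kernel of $H_p$.

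We assume throughout that the core is *regular*:

- **(A1)** No hidden preactivation vanishes on a training input, and $\bar w$ is a stationary point of the core objective with positive definite Hessian.
- **(A2)** Every $H_p$ is positive semidefinite with a one-dimensional kernel.
- **(A3)** $\sigma_e>0$ for every edge.

Conditions (A1) and (A2) say that the splits form a nondegenerate manifold of local minima. Condition (A3) says that the mini-batches do not all agree. None of them involves the widths $M_p$, and they persist under small changes of the data. Conditions (A1) and (A2) can hold at every depth (Appendix E). For one hidden layer they are nearly automatic away from the ReLU kinks.

**Proposition III.1.** *Consider one hidden layer, a scalar output and a loss with positive second derivative. Every stationary point at which no preactivation vanishes is a split, with one group for each activation pattern. Suppose that the activations of the groups, as vectors indexed by the training samples, are linearly independent. Then the core satisfies (A1) and (A2), and $P$ is at most the number of samples.*

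A heuristic calculation shows the mechanism. Suppose that scalar copies $u_k$ have gradients $\gamma_tu_k$ and step sizes $\alpha/S_k$. Then

$$
S_k\,\Delta\log u_k\approx-\alpha\sum_t\gamma_t-\frac{\alpha^2}{2S_k}\sum_t\gamma_t^2 .
$$

The first term is common to all copies. The second is a loss that is greatest for the smallest $S_k$. For SGD all $S_k$ are equal, whereas for Adam $S_k$ increases with $u_k$.

### B. Convergence Analysis

Fix arbitrary widths and a positive $c^0\in\mathcal C$.

**Proposition III.2 (mSGD).** *For every $\eta>0$ there are $\delta,\alpha_0>0$ with the following property. If $w_0$ is $\delta$-close to $c^0$ and $\alpha\le\alpha_0$, then the mSGD iterate $w_t$ is $\eta$-close to $c^0$ for all $t\ge0$, whatever the orders of the epochs.*

Hence the reduction rule with a small threshold never removes a unit.

For Adam, we assume $0<\epsilon\le\epsilon_0$. The constant $\epsilon_0$ depends only on the core, its mini-batch gradients, $\beta_1$ and $\kappa$. The constants $\delta,\alpha_0,C$ below may also depend on $\epsilon$, the widths and $c^0$.

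**Theorem III.3 (Adam).** *Suppose that $c^0$ has a unique largest entry in each group, and call that copy the leader. For every $\theta>0$ there are $\delta,\alpha_0,C>0$ with the following property. If $w_0$ is $\delta$-close to $c^0$ and $\alpha\le\alpha_0$, then with probability at least $1-\theta$, and surely for a fixed order:*

1. *Every weight incident to a hidden unit other than a leader satisfies*
$$|w_{t,e}|\le C\exp(-\alpha^2t/C)\qquad\text{for all }t\ge0.$$
2. *Every other weight satisfies $\limsup_{t\to\infty}|w_{t,e}-\bar w_e|\le C\alpha$.*
3. *At all times, every copy fires on exactly the same training samples as its core unit.*

Thus, for any small $\xi$, the reduction rule returns exactly $P$ hidden units after $O(\alpha^{-2}\log(1/\xi))$ steps. The step size does not depend on $\xi$. By the third statement, none of the removed units was a dead ReLU.

The proof uses $m_0=v_0=0$ only through boundedness. The conclusion therefore also applies to a run that enters the neighborhood at a later epoch with bounded bias-corrected moments.

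We next describe how the sizes move. Put $\gamma_t=\gamma_{(i_t)}$ and define

$$
\bar\mu_t=\beta_1\bar\mu_{t-1}+(1-\beta_1)\gamma_t,\quad \bar\mu_0=0,\qquad X_t=\sum_{s\le t}\gamma_s,\qquad Y_t=\sum_{s\le t}\bar\mu_s .
$$

Let $a_e$ and $b_e$ be the long-run averages of the $e$-th coordinates of $X_t\bar\mu_t$ and $Y_{t-1}(\gamma_t^2-\sigma^2)$. We will see that $a_e>0$. When $\beta_1=0$, one has $a_e=\sigma_e^2/2$. Set

$$
S_e=\sqrt{\sigma_e^2c_e^2+\epsilon},\qquad
\varphi_e(c_e^2)=\frac{a_e}{S_e}-\frac{\kappa\epsilon\,\bar w_eb_e}{2\sigma_e^2S_e^2}. \tag{4}
$$

Define growth rates $r_k(c)$, equal to zero on fixed units, and multipliers $\nu_p$ by the linear system

$$
\sum_{j\sim k}c_j^2\Big[S_{jk}\bar w_{jk}^2(r_j+r_k)+\varphi_{jk}(c_j^2c_k^2)\Big]=\nu_p\quad(k\in K_p),\qquad \sum_{k\in K_p}c_k^2r_k=0. \tag{5}
$$

Here $j\sim k$ runs over both the incoming and the outgoing neighbors of $k$, and $jk$ is the edge between them.

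**Theorem III.4 (motion of the sizes).** *System (5) has a unique solution, which is smooth on $\mathcal C$. Let $c(\tau)$ solve*

$$
\frac{dc_k}{d\tau}=c_kr_k(c),\qquad c(0)=c^0. \tag{6}
$$

*For all $\tau_0,\eta,\theta>0$ there are $\delta,\alpha_0>0$ with the following property. If $w_0$ is $\delta$-close to $c^0$ and $\alpha\le\alpha_0$, then the Adam iterate $w_t$ is $\eta$-close to $c(\alpha^2t)$ for all $t\le\tau_0/\alpha^2$. This holds with probability at least $1-\theta$, and surely for a fixed order. Moreover, the function $\Psi(c)=\frac12\sum_e\int_0^{c_e^2}\varphi_e$ satisfies*

$$
\frac{d\Psi}{d\tau}=-\sum_eS_e\bar w_e^2\Big(\frac{dc_e}{d\tau}\Big)^2 .
$$

System (5) is the Lagrange condition for steepest descent of $\Psi$ in the metric on the right-hand side. As $\epsilon\to0$, the potential tends to $\sum_e(a_e/\sigma_e)c_e$. If only one layer is widened, this is a weighted sum of the norms of its units, plus a constant. Among equivalent networks, Adam therefore descends a group lasso of the kind that [1] and [2] add by hand.

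Finally, we count the survivors. Suppose that no two groups with more than one copy are adjacent, as when only one layer is widened. Fix a group $K_p$ with initial sizes $c_1>\dots>c_M>0$. Rescale time by

$$
s=\Lambda\tau=\Lambda\alpha^2t,\qquad \Lambda=\frac{\sum_{e\ni p}a_e/\sigma_e}{\sum_{e\ni p}\sigma_e\bar w_e^2},
$$

where the sums run over core edges. Put $c_{M+1}=0$. For an integer $K\ge1$, call the initial sizes *$K$-evenly spread* if, for some $u>0$,

$$
(j-1)u\le c_1-c_j\le K(j-1)u\qquad(2\le j\le M+1).
$$

**Theorem III.5 (ripening law).** *As $\epsilon\to0$, the sizes given by (6) converge, uniformly on bounded time intervals, to the solution of*

$$
\frac{dc_k}{ds}=\frac1{\langle c\rangle}-\frac1{c_k}. \tag{7}
$$

*Here a copy is removed when its size reaches zero, and $\langle c\rangle$ is the mean of the remaining sizes. Let $N(s)$ be their number. If $g$ is the smallest initial gap between two sizes, then $N(s)\le1+s^{-1}\log(1/g)$. If the initial sizes are $K$-evenly spread, then*

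$$
\frac1{C_K}\max\Big\{1,\frac M{1+Ms}\Big\}\le N(s)\le C_K\max\Big\{1,\frac M{1+Ms}\Big\} \tag{8}
$$

*for all $s\ge0$, where $C_K$ depends only on $K$.*

Sizes proportional to independent uniform variables are $K$-evenly spread with probability tending to one as $K\to\infty$, uniformly in $M$. Indeed, their spacings are proportional to independent exponential variables, to which the strong law of large numbers applies.

Once $M\ge1/s$, the order of $N(s)$ no longer depends on the initial width.

## IV. Related Work

Earlier explanations of Adam's sparsity concern inactive units. Yaguchi et al. [3] studied decay under a zero loss gradient. Mehta et al. [4] attributed the effect to selective features that rarely receive a gradient, and Dufort-Labbé et al. [9] studied units driven into saturation. Collapse of SGD onto smaller subnetworks under strong noise was analyzed in [10]. Unit splitting goes back to [7], the splitting matrix was introduced in [8], and the merging of parallel ReLU units at constant objective appears in [11]. Wang [12] showed that an initial imbalance between incoming and outgoing weights can select one of several duplicates. Our mechanism acts on balanced, active copies, and it is absent for mSGD.

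Slow motion along a manifold of minima was developed by Katzenberger [13] and applied to SGD in [14]. The work closest to ours is by Li, Wen and Lyu [15]. They showed that Adam with label noise reduces $\operatorname{tr}(\operatorname{Diag}(H)^{1/2})$, where $H$ is the Hessian, and that this favors sparse diagonal linear networks. Our $\Psi$ has the same square-root form. Zhang et al. [16] treated the scaling $1-\beta_2\propto\alpha$ and found a third-moment drift, of which $b_e$ is the analogue. These limit theorems concern independent sampling, smooth objectives and $O(\alpha^{-2})$ steps. They do not give convergence of units to zero at fixed $\alpha$. That requires control for all time, at points where the ReLU objective is not smooth.

Correction terms for sampling without replacement were derived for SGD in [17], [18] and for Adam in [19]. We obtain the drift from a symmetry identity, following the use of symmetries in [20]. We work in coordinates that remain regular when units vanish.

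Equation (7) belongs to the Lifshitz–Slyozov–Wagner theory [21], [22], and it is Hillert's model of planar grain growth [23]. The scaling $N\sim1/s$ is classical there. For continuum models of this family, Dai and Pego [24] proved time-averaged bounds. Conlon [25] proved pointwise bounds using convexity of the flow, an idea that we also use. We give a direct proof for finitely many particles, uniformly in their number.

## V. Comparison with Experiments

We report no new experiments. Three observations in [3] agree qualitatively with our results.

- Adam removed 70% of the units of a one-hidden-layer network, while mSGD removed none and reached similar accuracy. This is the contrast between Theorem III.3 and Proposition III.2.
- Layers of widths 10, 50 and 100 were kept in full, while all wider layers ended near 300 units. Equation (8) has this form: the count is proportional to the width for narrow layers and saturates for wide ones.
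- The removed weights fell below $10^{-15}$, which made the threshold easy to choose. Theorem III.3 gives convergence to zero itself, while the survivors stay bounded away from it.

Those experiments lie outside our assumptions. They use batch normalization, a decaying step size and a very small $\epsilon$. In the convolutional network of [3], the firing rate of a vanishing unit also fell along with its norm, which does not happen in our setting. Ripening may therefore act together with the dying-ReLU effect in practice.

## VI. Conclusions

We proved that, near a regular minimum, Adam with an $L_2$ penalty reduces a widened ReLU network of any depth to its core, while mSGD keeps every unit. The survivors are the initially largest copies. For one wide layer, their number obeys a ripening law whose constants do not depend on the width.

We have not proved that training from a standard random initialization reaches a regular minimum. Minima with training points on ReLU kinks, sampling with replacement, and mini-batches that are re-formed in each epoch are not covered. The admissible step size depends on $\epsilon$ and on the width.

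## Appendices

We write $\beta=\beta_1$ and $D=\sum_p(M_p-1)$, and use $|\cdot|$ for the maximum norm. In Appendices A–C, implied constants may depend on the widths and on $\epsilon$. They do not depend on $\alpha$, on time, on the orders of the epochs, or on $c\in\mathcal C$. The last uniformity is what allows us to follow a unit all the way to zero.

### A. Normalized Coordinates

Replace each ReLU by multiplication with the gate that its core unit has at $\bar w$ on the given sample. The resulting *frozen* objectives are smooth. They are invariant when an orthogonal matrix acts on the copies of a group, on their incoming and outgoing weights simultaneously.

**Lemma A.1.** *The Hessian of the frozen objective at a split is positive semidefinite with nullity $D$. Its spectrum does not depend on $c$.*

*Proof.* All splits are related by these orthogonal maps. We may therefore take $c=1$ on one copy in each group and $c=0$ on the others, which we call spare. Changing the signs of all weights at a spare unit is a symmetry that fixes this point. Hence the Hessian does not couple edges with different sets of spare endpoints.

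Edges with no spare endpoint give the core Hessian. Edges whose only spare endpoint is $k\in K_p$ give $H_p$. An edge with two spare endpoints gives $\lambda$. Now apply (A1) and (A2). ∎

For $c>0$, put $U_e=w_e/c_e$, $\mu_e=m_e/c_e$ and $V_e=v_e/c_e^2$. Consider the preactivation of a unit $k$ and the derivative of the loss with respect to it. By forward and backward induction through the graph, both equal $c_k$ times a smooth function of $(c,U)$, in which neighbors are summed with weights $c_j^2$. Consequently

$$G_{i,e}(c,U)=c_e^{-1}\,\partial\mathcal L_i/\partial w_e$$

extends smoothly to all $c\in\mathcal C$.

If $U$ is a core weight vector, the normalized preactivations and $G_i$ are those of the core, for every $c$. By (A1) and compactness, there is $\delta_*>0$ such that the true and frozen gates agree whenever $c>0$ and $|U-\bar w|\le\delta_*$. All estimates below keep $U$ in this set, so they apply to the true network.

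With $G_t=G_{i_t}(c,U_{t-1})$, Adam becomes

$$
\mu_t=\beta\mu_{t-1}+(1-\beta)G_t,\qquad V_t=V_{t-1}+\kappa\alpha(G_t^2-V_{t-1}),\qquad U_t=U_{t-1}-\alpha\mu_t/S_t, \tag{9}
$$

where $S_{t,e}=(1-\beta^t)\sqrt{c_e^2V_{t,e}/(1-\beta_2^t)+\epsilon}$. The averaged equation is

$$
\dot U_e=-\frac{\frac1n\sum_iG_{i,e}}{\sqrt{c_e^2V_e+\epsilon}},\qquad \dot V_e=\kappa\Big(\frac1n\sum_iG_{i,e}^2-V_e\Big). \tag{10}
$$

Write $Z=(U,V)$ and $\bar Z=(\bar w,\sigma^2)$. For mSGD, omit $V$ and replace the denominators by 1.

The vector $c$ is only a choice of coordinates. Let $h>0$ equal 1 on fixed units and satisfy $hc\in\mathcal C$. *Rescaling* $c$ to $hc$ divides $U_e$ and $\mu_e$ by $h_e=h_jh_k$, and divides $V_e$ by $h_e^2$. Hence the points $(h_e\bar w_e,h_e^2\sigma_e^2)$ form a set $\mathcal M_c$ of equilibria of (10).

Every hidden unit has a nonzero incoming weight, by (A1). The numbers $h_e\bar w_e$ therefore determine $h$, from the inputs onward, and the same holds for tangent vectors. So $\mathcal M_c$ is a manifold of dimension $D$ near $\bar Z$, for every $c\in\mathcal C$.

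The Jacobian $J(c)$ of (10) at $\bar Z$ is block triangular, with $V$-block $-\kappa I$. For $c>0$, its $U$-block is similar to $-\operatorname{diag}(S_e)^{-1}\nabla^2\mathcal L(w(c))$. By Lemma A.1, $J(c)$ has $D$ zero eigenvalues, and the others are real and at most $-1/C$. By continuity this holds on all of $\mathcal C$.

The kernel contains the tangent space of $\mathcal M_c$, so it equals that space and the zero eigenvalue is semisimple. Let $\Pi(c)$ be the spectral projection onto it. The spectral gap and compactness give

$$
\|e^{TJ(c)}-\Pi(c)\|\le Ce^{-T/C}\qquad(T\ge0,\ c\in\mathcal C). \tag{11}
$$

A *block* consists of $\lceil T/(n\alpha)\rceil$ epochs. We rescale only at the ends of blocks, by factors close to 1. Then $\mu$ stays bounded, because it is an exponential average of bounded values of $G$ and forgets its initial value within each block.

**Lemma A.2.** *There are $T,\delta_1,C$ such that the following holds for small $\alpha$. Suppose that a block starts at time $t_0$ with $|Z-\bar Z|\le\delta\le\delta_1$ and, for Adam, $\beta_2^{t_0}\le\delta_1$. Then $|Z-\bar Z|\le C(\delta+\alpha)$ during the block. At its end there is a rescaling with $|\log h|\le C\delta$ after which $|Z-\bar Z|\le\delta/2+C\alpha$.*

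*Proof.* We have

$$
\mu_t=G_t-\frac\beta{1-\beta}(\mu_t-\mu_{t-1}), \tag{12}
$$

and $1/S_t$ changes by $O(\alpha)$ per step. Summation by parts therefore replaces $\mu_t$ by $G_t$ in the update of $U$, at a total cost $O(\alpha)$ over the block.

During an epoch, $Z$ moves by $O(\alpha)$ and every mini-batch occurs once. Up to $O(\alpha^2)$, an epoch is thus an Euler step of length $n\alpha$ for (10), with the bias correction inserted in the denominator. Since $\sum_iG_i(c,\bar w)=0$, that correction changes the vector field by $O(\beta_2^{t_0}|U-\bar w|)$.

Gronwall's inequality gives the first claim. If $\zeta$ is the initial value of $Z-\bar Z$, it also gives, at the end of the block,

$$
Z-\bar Z=e^{TJ}\zeta+O(\delta^2+\beta_2^{t_0}\delta+\alpha).
$$

The vector $\Pi\zeta$ is tangent to $\mathcal M_c$. So there is $h$ with $|\log h|\le C\delta$ whose point on $\mathcal M_c$ is $\bar Z+\Pi\zeta+O(\delta^2)$. After this rescaling,

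$$
|Z-\bar Z|\le2\|e^{TJ}-\Pi\|\,\delta+O(\delta^2+\beta_2^{t_0}\delta+\alpha).
$$

Choose $T$ by (11) so that the first coefficient is at most $1/4$, and then choose $\delta_1$ small. ∎

### B. Convergence of mSGD (Proposition III.2)

Let $(w'_t,m'_t)$ be the mSGD trajectory of the core, started from $(\bar w,0)$ with the same orders. Lemma A.2 with $D=0$ gives $w'_t=\bar w+O(\alpha)$ for all $t$. This trajectory also solves the normalized recursion of the wide network, for every $c$.

Put $y_t=U_t-w'_t$ and $q_t=\mu_t-m'_t$. At the start $t_0$ of a block, let $d=|y_{t_0}|+\sqrt\alpha\,|q_{t_0}|$. During the block,

$$
y_t=y_{t-1}-\alpha q_t,\qquad q_t=\beta q_{t-1}+(1-\beta)\big[\partial_UG_{i_t}(c,\bar w)+O(\alpha+|y_{t-1}|)\big]y_{t-1}.
$$

For small $d$, Gronwall's inequality gives $|y_t|\le Cd$ and $|q_t|\le\beta^{t-t_0}|q_{t_0}|+Cd$.

Apply (12) to the difference of the two trajectories. Its boundary terms contribute $O(\sqrt\alpha\,d)$ to $y$. Replacing each $\partial_UG_{i_t}$ by its epoch average contributes $O(\alpha d)$. At the end of the block, therefore,

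$$
y=e^{TJ}y_{t_0}+O\big((\sqrt\alpha+d)d\big).
$$

Choose $h$ with $|\log h|\le Cd$ and $(h_e-1)\bar w_e=(\Pi y_{t_0})_e+O(d^2)$. After rescaling, the differences become

$$
\frac{y_e-(h_e-1)w'_e}{h_e}\qquad\text{and}\qquad\frac{q_e-(h_e-1)m'_e}{h_e}.
$$

The first is at most $d/4+O((\sqrt\alpha+d)d)$, by the choice of $T$. The second is $O(d)$. For small $d$ and $\alpha$, the next value of $d$ is thus at most $d/2$.

Initially $d\le\delta$. The sum of $|\log h|$ over all blocks is therefore $O(\delta)$, and $w_t$ is $O(\delta+\alpha)$-close to $c^0$ for all $t$. ∎

### C. Convergence of Adam (Theorems III.3 and III.4)

**Step 1: the coefficients.** Since the core is stationary, $X_t$ vanishes at the end of every epoch. Hence $X_t$ and $Y_t=X_t-\frac\beta{1-\beta}\bar\mu_t$ are bounded. Also,

$$
X_t\bar\mu_t=\frac{1+\beta}{2(1-\beta)}\bar\mu_t^2+\frac12(Y_t^2-Y_{t-1}^2),\qquad (1-\beta)\gamma_t=\bar\mu_t-\beta\bar\mu_{t-1}.
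$$

Consider $\ell$ consecutive steps that form whole epochs. Let $\hat a$ and $\hat b$ be the averages of $X_t\bar\mu_t$ and $Y_{t-1}(\gamma_t^2-\sigma^2)$ over these steps. The second identity and the triangle inequality give $\sum\bar\mu_t^2\ge(\frac{1-\beta}{1+\beta})^2\ell\sigma^2-O(1)$. For large $\ell$ and any orders, the first identity then yields

$$
\frac{1-\beta}{4(1+\beta)}\sigma_e^2\le\hat a_e\le C_0,\qquad|\hat b_e|\le C_0. \tag{13}
$$

Here $C_0$ depends only on the core gradients and $\beta$.

The averaged terms are bounded, and their dependence on the order of an earlier epoch decays exponentially. Their expected epoch averages thus converge exponentially fast, and their covariances are summable. So the limits $a,b$ exist and satisfy (13), and

$$
\mathbb E\big(|\hat a-a|+|\hat b-b|\big)=O(\ell^{-1/2}). \tag{14}
$$

For a fixed order, this bound is deterministic.

Choose $\epsilon_0$ so that $\kappa\sqrt{\epsilon_0}\,|\bar w_eb_e|\le a_e\sigma_e^2/2$ for all coefficients in the range (13). Since $S_e\ge\sqrt\epsilon$, throughout that range we have

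$$
\varphi_e'=-\frac1{2S_e^3}\Big(a_e\sigma_e^2-\frac{\kappa\epsilon\bar w_eb_e}{S_e}\Big)<0,\qquad \frac{a_e}{2S_e}\le\varphi_e\le\frac{2a_e}{S_e}. \tag{15}
$$

**Step 2: solvability of (5).** Consider the homogeneous system, in which $\varphi=0$. Multiply equation $k$ by $c_k^2r_k$ and sum over all hidden units. This gives

$$\sum_ec_e^2S_e\bar w_e^2(r_j+r_k)^2=0.$$

Every hidden unit has an incoming edge with $\bar w_e\ne0$ from a unit of positive size. Induction from the inputs gives $r_k=0$ whenever $c_k>0$. The equations for these units then give $\nu_p=0$. For $c_k=0$, the equation reads $r_k\sum_{j\sim k}c_j^2S_{jk}\bar w_{jk}^2=0$, so $r_k=0$ as well.

The square system (5) is therefore invertible on the compact set $\mathcal C$, with a smooth bounded inverse.

**Step 3: the initial phase.** Use the coordinates $c^0$ during the first $T_1/\alpha$ steps, rounded to whole epochs. The bias-corrected second moment is a running average whose newest term has weight

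$$\frac{1-\beta_2}{1-\beta_2^t}\le\frac1t+\kappa\alpha .$$

So the total variation of $1/S_t$ over these steps is $O(\log(1/\alpha))$.

The partial sums of $\bar\mu_t$ are bounded, and $|\mu_t-\bar\mu_t|\le C\max_{s<t}|U_s-\bar w|$. Summation by parts and Gronwall's inequality give

$$|U_t-\bar w|\le C(T_1)\big(\delta+\alpha\log(1/\alpha)\big).$$

At the end of the phase, $|V-\sigma^2|$ obeys the same bound with an additional term $Ce^{-\kappa T_1}$. Choose first $T_1$ large, and then $\delta$ and $\alpha$ small. Both $|Z-\bar Z|$ and $\beta_2^t$ are then as small as we wish.

Now apply Lemma A.2 repeatedly. After a deterministic number $t_1=O(\alpha^{-1}\log(1/\alpha))$ of steps, we have $\beta_2^t\le\alpha^3$ and $|Z-\bar Z|\le C\alpha$. The total change of $\log c$ up to that time is as small as we wish.

From $t_1$ on, the bound $|Z-\bar Z|\le C\alpha$ holds forever, and each block changes $\log c$ by $O(\alpha)$. This proves statement 3 of Theorem III.3.

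**Step 4: the drift over one window.** After $t_1$, group the blocks into windows of $\ell$ steps, with $\ell$ of order $\alpha^{-5/4}$. Consider a window $t_0<t\le t_0+\ell$. Let $c$ and $c'$ be the sizes at its two ends, and put $\rho=\log(c'/c)$. We compute in the coordinates $c$ throughout the window.

A window contains $O(\alpha^{-1/4})$ blocks. Hence

$$\rho,\qquad y_t=U_t-\bar w,\qquad z_t=V_t-\sigma^2,\qquad G_t-\gamma_t,\qquad S_t-S$$

are all $O(\alpha^{3/4})$. Also $\mu_t-\bar\mu_t=O(\alpha^{3/4}+\beta^{t-t_0})$. A product of two of these quantities sums to $O(1)$ over the window. The change $\Delta U$ over the window and the normalization of $c'$ give

$$
\Delta U_{jk}=\bar w_{jk}(\rho_j+\rho_k)+O(\alpha),\qquad\sum_{k\in K_p}c_k^2\rho_k=O(\alpha^{3/2}). \tag{16}
$$

Each $\mathcal L_i$ is invariant under rotations that mix two copies $k,l\in K_p$. Differentiating in the angle and dividing by $c_kc_l$ gives the exact identity

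$$
\sum_{j\sim k}c_j^2\,\big(U_{jk}G_{i,jl}-U_{jl}G_{i,jk}\big)=0 .
$$

Substitute $U=\bar w+y_{t-1}$ and $G=\gamma_t+(G_t-\gamma_t)$, and note that $\bar w$ and $\gamma_t$ agree on the edges $jk$ and $jl$. Sum over the window, using $\sum_t\gamma_t=0$. With $A=\sum_tG_t$ and $B=\sum_ty_{t-1}\gamma_t$, we find that

$$
\sum_{j\sim k}c_j^2\,(\bar w_{jk}A_{jk}-B_{jk})\quad\text{is the same for all }k\in K_p,\text{ up to }O(1). \tag{17}
$$

We evaluate $B$ and $A$ edge by edge. Since $X_t$ vanishes at both ends of the window, summation by parts gives

$$
B=-\sum_tX_t(y_t-y_{t-1})=\alpha\sum_t\frac{X_t\mu_t}{S_t}=\frac{\alpha\ell\,\hat a}{S}+O(1).
$$

For $A$, identity (12) gives $\sum_t\mu_t=A+O(1)$. Expanding $S/S_t$ to first order in $z_t$ then gives

$$
-\frac{S\,\Delta U}\alpha=A-\frac{c_e^2}{2S^2}\sum_tz_t\bar\mu_t+O(1).
$$

By (9), $z_t-z_{t-1}=\kappa\alpha(\gamma_t^2-\sigma^2)+O(\alpha^{7/4})$. A second summation by parts yields

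$$
\sum_tz_t\bar\mu_t=-\sum_tY_{t-1}(z_t-z_{t-1})+O(1)=-\kappa\alpha\ell\,\hat b+O(1).
$$

Combining these formulas with (16), we obtain

$$
B_e-\bar w_eA_e=\frac{S_e\bar w_e^2(\rho_j+\rho_k)}\alpha+\alpha\ell\Big[\frac{\hat a_e}{S_e}+\frac{\kappa\bar w_e\hat b_e\,c_e^2}{2S_e^2}\Big]+O(1).
$$

Now use $c_e^2/S_e^2=\sigma_e^{-2}(1-\epsilon/S_e^2)$. The constant part contributes equally to all copies in (17). What remains of the bracket is $\varphi_e$ with the coefficients $\hat a,\hat b$.

Divide (17) by $\alpha\ell$. It follows that $\rho/(\alpha^2\ell)$ solves (5) with these coefficients, up to errors $O(\alpha^{1/4})$. By Step 2,

$$
\log c'_k-\log c_k=\alpha^2\ell\,\big[r_k(c;\hat a,\hat b)+O(\alpha^{1/4})\big]. \tag{18}
$$

This estimate holds for every sequence of orders, however small the sizes are.

**Step 5: proof of Theorem III.4.** The function $r$ is Lipschitz in $\log c$ and linear in $(a,b)$. Thus (18) is a perturbed Euler scheme for (6), with step $\alpha^2\ell\to0$. By (14) and Markov's inequality, the accumulated perturbation up to time $\tau_0$ tends to zero in probability. For a fixed order it does so surely. Gronwall's inequality and Step 3 give the asserted closeness.

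Finally, multiply (5) by $c_k^2r_k$ and sum over $k$. This gives

$$
\frac{d\Psi}{d\tau}=\sum_ec_e^2\varphi_e\,(r_j+r_k)=-\sum_ec_e^2S_e\bar w_e^2(r_j+r_k)^2,
$$

which is the stated identity. ∎

**Step 6: the flow selects the leaders.** By the induction in Step 2, $d\Psi/d\tau$ vanishes only at equilibria of (6). At an equilibrium, every positive copy $k\in K_p$ satisfies

$$\sum_{j\sim k}c_j^2\varphi_{jk}(c_j^2c_k^2)=\nu_p.$$

By (15), the left side is strictly decreasing in $c_k$. So the positive copies in each group have equal sizes, and there are finitely many equilibria. By LaSalle's principle, $c(\tau)$ converges to one of them, say $c^*$.

The equation is symmetric under permutations of copies, so strict inequalities between their sizes are preserved. In particular, each leader has a positive limit.

Suppose that a leader $l$ and another copy $k$ of its group both have positive limits. Then $c_l/c_k>1$ at all times and $c_l/c_k\to1$. Subtracting their equations in (5) gives

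$$
\Big(\sum_jc_j^2S_{jl}\bar w_{jl}^2\Big)(r_l-r_k)=\sum_jc_j^2\big[\varphi_{jk}(c_j^2c_k^2)-\varphi_{jk}(c_j^2c_l^2)\big]-\sum_jc_j^2\bar w_{jk}^2(S_{jl}-S_{jk})(r_j+r_k).
$$

By (15), the first sum on the right is at least $(c_l^2-c_k^2)/C$. The second is $o(c_l^2-c_k^2)$, because $|S_{jl}-S_{jk}|\le C(c_l^2-c_k^2)$, $c_j^2r_j\to0$ and $r_k\to0$.

Hence $r_l>r_k$ for all large $\tau$. The ratio $c_l/c_k$ is then eventually increasing, so it cannot tend to 1. This contradiction shows that $c^*$ equals 1 on the leaders and 0 on all other copies.

**Step 7: proof of Theorem III.3.** At $c^*$, the leaders have $r=0$. For any other $k\in K_p$, system (5) gives

$$
r_k(c^*)=-\frac{\sum_{e\ni p}\big[\varphi_e(0)-\varphi_e(1)\big]}{\sqrt\epsilon\,\sum_{e\ni p}\bar w_e^2}<0,
$$

where the sums run over core edges. This holds for all coefficients in the compact range (13). So there are $\eta_0,\omega>0$ such that $r_k(c;\hat a,\hat b)\le-2\omega$ for all non-leaders, whenever all their sizes are at most $\eta_0$.

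By Step 6, choose $\tau_0$ at which these sizes in (6) are below $\eta_0/2$. By Step 5, with the required probability, the sizes of the Adam run are below $\eta_0$ at the end of a window near $\tau_0/\alpha^2$.

From then on, (18) lowers $\log c_k$ by at least $\omega\alpha^2\ell$ in every window, for every non-leader and any orders. In particular, the sizes never leave this region, and $c_k\le C\exp(-\omega\alpha^2t)$. Since $w_e=c_e(\bar w_e+O(\alpha))$ by Step 3, statements 1 and 2 follow. ∎

### D. Number of Surviving Units (Theorem III.5)

**The limit $\epsilon\to0$.** In this part, constants may depend on $M$ but not on $\epsilon$. All neighbors of the group have $c_j=1$ and $r_j=0$. So (5) reads $A(c_k)r_k+F(c_k)=\nu$, where

$$
A(c)=\sum_{e\ni p}\bar w_e^2\sqrt{\sigma_e^2c^2+\epsilon},\qquad F(c)=\sum_{e\ni p}\varphi_e(c^2).
$$

Put $R_k=c_k^2/A(c_k)$ and $Q_k=R_kF(c_k)$. Then

$$
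\frac{d(c_k^2)}{d\tau}=2(\nu R_k-Q_k),\qquad\nu=\frac{\sum_kQ_k}{\sum_kR_k}.
$$

By (15), $A(c)$ and $1/F(c)$ are both comparable to $c+\sqrt\epsilon$. Hence $R_k\le Cc_k$ and $Q_k\le C$. Since the largest size is at least $M^{-1/2}$, also $0<\nu\le C$. The functions $c_k^2$ are therefore uniformly Lipschitz.

There is $\eta_1>0$ such that $F(c)\ge2\nu$ for $c\le\eta_1$ and small $\epsilon$. In that region, $d(c_k^2)/d\tau\le-Q_k$. So a size that falls below $\eta\le\eta_1$ stays below it, and from then on $\int Q_k\,d\tau\le\eta^2$.

Take any subsequence that converges uniformly on bounded intervals. In the limit, each size stays at zero once it reaches zero. Consider a compact interval between two such times.

- For a positive size, $R_k\to c_k/A_0$ and $Q_k\to\Lambda$ uniformly, where $A_0=\sum_{e\ni p}\sigma_e\bar w_e^2$.
- For a vanished size, $R_k\to0$ uniformly and $Q_k\to0$ in $L^1$.

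The limit thus satisfies $d(c_k^2)/d\tau=2\Lambda(c_k/\langle c\rangle-1)$, which is (7). That equation is smooth between removals, so its continuous solution is unique. Hence the whole family converges.

**Arbitrary distinct sizes.** Equation (7) conserves $\sum c_k^2=1$. While copies $j<l$ both remain,

$$
\frac d{ds}\log(c_j-c_l)=\frac1{c_jc_l}. \tag{19}
$$

So the order is preserved, and copies vanish one at a time, smallest first. Since $c_j\le j^{-1/2}$, we have $1\ge c_j-c_{j+1}\ge ge^{js}$ while copy $j+1$ remains. Taking $j=N(s)-1$ gives the first bound.

**Evenly spread sizes.** Now $\asymp$, $\lesssim$ and $\gtrsim$ hide constants depending only on $K$. Put $d_j=c_1-c_j$. Let $s_j$ be the time at which copy $j\ge2$ vanishes, with $s_{M+1}=0$.

By (19), $d_l/d_j$ is nondecreasing for $2\le j\le l$ while both copies remain. So for $2\le j\le N=N(s)$,

$$
d_j\le K\frac{j-1}{N-1}\,d_N\le K\frac{j-1}{N-1}\,c_1. \tag{20}
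$$

At least $N/(2K)$ copies therefore have size at least $c_1/2$. Conservation of $\sum c_k^2$ gives

$$
\frac1N\le c_1^2\le\frac{8K}N. \tag{21}
$$

From (20) and (21), $d_j\le Kjc_1/N\le Kjc_1^3$. Hence

$$
0\le\frac d{ds}\log\frac{d_j}{d_2}=\frac1{c_1}\Big(\frac1{c_j}-\frac1{c_2}\Big)\le\frac{\dot d_j}{c_1}\le(Kj)^{1/3}d_j^{-1/3}\,\dot d_j .
$$

Up to time $s_j$ we have $d_j^2\le c_1^2\le8K/j$. The integral of the right side is thus at most $\frac32(8K^2)^{1/3}=3K^{2/3}$. It follows that $d_j\asymp j\,d_2$ on $[0,s_j]$.

At time $s_j$, we have $d_j=c_1\asymp j^{-1/2}$. So $d_2(s_j)\asymp j^{-3/2}$ for $2\le j\le M+1$. Since $d_2$ is increasing,

$$
d_2^{2/3}\asymp1/N\asymp c_1^2\qquad\text{while }N\ge2 .
$$

By (19),

$$
\frac d{ds}d_2^{2/3}=\frac23\,\frac{d_2^{2/3}}{c_1c_2}.
$$

This derivative is $\gtrsim1$ while $N\ge2$. It is $\lesssim1$ while $N>2K$, because then $c_2\ge c_1/2$ by (20). Integrating gives $1/N\gtrsim1/M+s$ in the first range and $1/N\lesssim1/M+s$ in the second.

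The first inequality is the upper bound in (8), and the second is the lower bound while $N>2K$. If $N\le2K$, then either $M\le2K$, or $s\ge s_{2K+1}$ and the second inequality applies just before $s_{2K+1}$. In both cases $M/(1+Ms)\lesssim1\le N$, which completes the lower bound. ∎

### E. Regular Cores (Proposition III.1)

Let unit $k$ have incoming vector $w_k$, including its bias, and output weight $o_k$. Let $R_k$ be minus the sample average of the product of the loss derivative, the gate of $k$ and the input. Stationarity means

$$\lambda w_k=o_kR_k,\qquad\lambda o_k=w_k^\top R_k.$$

Since $w_k\ne0$, we get $o_k\ne0$ and $\|R_k\|_2=\lambda$.

Units with the same activation pattern have the same $R_k$. Their output weights have the same sign, since otherwise their preactivations would have opposite signs. They are therefore positive multiples of one another, and the point is a split.

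The splitting matrix is

$$
H_p=\begin{pmatrix}\lambda I&-R_p\\-R_p^\top&\lambda\end{pmatrix}.
$$

It is positive semidefinite, with kernel spanned by $(\bar w_p,\bar o_p)$. This proves (A2).

The core Hessian is the sum of the Gauss–Newton matrix and a block diagonal matrix. The blocks are the $H_p$, together with $\lambda$ for an output bias. A nonzero vector in the kernel of the block diagonal matrix changes the outputs by a nontrivial combination of the activation vectors. By independence, the Gauss–Newton form is positive on it. This proves (A1), and independence also bounds $P$. ∎

For an example of any depth, take a bias-free chain with one unit per hidden layer and $L$ weight layers. Use the squared loss, inputs that span the input space, and positive targets that are linear in the inputs.

With all gates on, the chain computes a linear map $u$. For fixed $u\neq0$, the penalty has a positive definite Hessian in the logarithms of the scalar weights, and its minimum is $\frac{\lambda L}2\|u\|_2^{2/L}$. For small $\lambda$, the reduced objective has a nondegenerate minimum near the exact fit, where all preactivations are positive. This gives (A1). Each $H_p$ has the form displayed above with a nonzero kernel, which forces $\|R_p\|_2=\lambda$ and gives (A2).
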